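# Learning to Transmit Over Unknown Binary Symmetric Channels: The Cost of Answering an Error Rate Query

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transmission within a finite horizon $T$ over a binary symmetric channel whose crossover probability is unknown within a fixed compact subinterval of $(0,\frac12)$. The transmitter queries the receiver at $q$ predetermined times, and each reply has $B$ bits. Unlike erasures, bit flips are invisible to the receiver, and we ask how much rate must be given up to obtain a useful reply. We allow arbitrary codes with shared randomness, credit a message only if it is decoded in full, and measure worst-case regret against $T$ times the capacity. We prove two results. (i) With one query and $\log T\le B=o(T)$, the minimax regret is $\Theta(\min\{T^{2/3}\log^{1/3}T,\ T\sqrt{(\log T)/B}\})$, so plain pilots are order-optimal for replies of up to $T^{2/3}$ bits. (ii) For fixed $q\ge2$ and replies of $2\log T$ bits, sparse graph codes tuned near a phase transition achieve regret $O(T^{\gamma_q}\log^{3/2}T)$, where $\gamma_q=(4^q+2)/(2\cdot4^q+1)$. This is polynomially smaller than the regret of every strategy that decodes window by window. We do not prove a matching lower bound for $q\ge2$.

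## I. Introduction

A transmitter that does not know its channel must learn a suitable rate while using it. Balasundaram and Jagannathan [1] formulated this as a regret minimization problem for the binary erasure channel, in which the transmitter occasionally asks for the empirical erasure rate. Under a step function approximation of the block error probability, their Estimate-then-Transmit strategy has regret $O(T^{2/3})$ with one query. Their geometric windowing strategy has regret $O(\sqrt T)$ with $O(\log T)$ queries. They point out a resemblance to multi-armed bandits and suggest other noise models for future study.

Their query relies on a special feature of erasures: the receiver can count them whatever is being sent. On the binary symmetric channel (BSC), uniformly random inputs produce uniformly random outputs at every noise level, so the receiver has nothing to count. We therefore ask: *how much rate does it cost to make the query answerable?*

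Pilots are only one way to pay. The transmitter could bias its symbols, embed sparse parity checks, superimpose a layer to be decoded first, or request a sketch of the received word. The data sent before the query need not be lost either, since later symbols can help to decode it. A converse must cover all these possibilities.

We work with fixed query times and give no partial credit for a message. With one query and a reply of $\log T$ to $T^{2/3}$ bits, we show that no method improves on pilots by more than a constant factor. We also find the order of the regret for all longer replies of $o(T)$ bits. The converse rests on a dimension-free inequality that bounds what a conversation can reveal about the noise level, for any input distribution.

With two or more queries the answer changes. Windowing strategies cannot beat the exponents of batched bandits, which give $4/7$ for two queries. We achieve $6/11$ by using the first reply to tune a code close to a phase transition. There the receiver can measure the noise accurately without recovering the codeword.

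**Related Work.** Training and rateless coding attain first-order optimal rates on unknown channels with little feedback [3], [4]. Universal variable-length codes have logarithmic backoff on the BSC [5], but may stop at any symbol. These works do not fix both the horizon and the number of replies. Error estimating codes [6] and syndrome-based estimators [7] measure the error rate without decoding. Our cost criterion differs from theirs, since it is the loss against capacity after joint decoding.

The result closest to our converse is due to Hadar, Liu, Polyanskiy and Shayevitz [8]. They show that $B$ bits of interaction give mean squared error $\Omega(1/B)$ for the correlation of i.i.d. uniform binary pairs; see also [9]. Here the input is a codeword chosen by the designer. Theorem 3.2 extends their bound, with a weaker constant, to arbitrary input laws. Its proof adapts to the hypercube the idea of rescaling time in the dynamical form of the Schrödinger problem, for which see Conforti and Tamanini [10]. The hyperbolic cosine action that appears is known from [11]. We combine the inequality with the classical fact that good codes have nearly capacity-achieving output distributions [12].

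The windowing exponents, and the argument for them, come from batched bandits [13], [14]. Our graph code is the censored block model [15]. Its analysis uses the second moment and cycle counting ideas of Mossel, Neeman and Sly [16], here at a vanishing distance from the threshold. The random mask that we add is a form of superposition coding [17].

**Organization of the Paper.** Section II sets up the model. Section III states the strategies and the lower bounds, and Section IV lists what remains open. All proofs are in the Appendices.

## II. Preliminaries and Problem Formulation

### A. Notation

Channel symbols are $\pm1$, and $\log$ has base 2. We describe the BSC with crossover probability $\delta$ by its *noise level* $t=-\ln(1-2\delta)$. We write $P_t(x,y)$ for its transition kernel on words of any length. This kernel is symmetric, and $P_sP_t=P_{s+t}$.

The unknown level lies in a known interval $\mathcal I=[t_-,t_+]$, where $0<t_-<t_+<\infty$. The capacity $C(t)$ is positive, and its derivative on $\mathcal I$ lies between two negative constants. Implied constants depend only on $\mathcal I$ and $q$, and on $\epsilon_1,\epsilon_2$ where these occur. The horizon $T$ is always assumed large.

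### B. Preliminaries on the Finite Blocklength BSC

The information density is $\imath=\log(2^TP_t(X^T,Y^T))$. It depends only on the noise. With or without feedback, it is a sum of $T$ bounded i.i.d. terms of mean $C(t)$.

**Theorem 2.1** (Shannon's bound [2, Theorem 2])**.** For every $M$ and every $z>0$, some code with $M$ codewords of length $T$ has average error probability at most $\mathbb P(\imath\le\log z)+(M-1)/z$.

Let $M^*(T,\epsilon,t)$ be the largest size of a code with average error probability at most $\epsilon$. For fixed $\epsilon_1>0$ and all $\epsilon\ge\epsilon_1$, Chebyshev's inequality gives
$$\log M^*(T,\epsilon,t)\ge TC(t)-O(\sqrt T). \tag{1}$$
For $\epsilon=1/T$, Hoeffding's inequality gives the same bound with $\sqrt{T\log T}$ in place of $\sqrt T$.

### C. Problem Formulation

The transmitter holds a stream $W=(W_1,W_2,\dots)$ of independent fair bits. Both ends share an independent random variable $U$, which includes all randomness used by either of them.

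A *strategy* divides the horizon into $q+1$ blocks of predetermined lengths $T_1,\dots,T_{q+1}$. Put $n_i=T_1+\dots+T_i$.

1. The input in block $i$ is a function of $W$, $U$ and the earlier replies.
2. After block $i\le q$, the receiver noiselessly returns a reply $F_i\in\{0,1\}^B$, which is a function of $(U,Y^{n_i})$.
3. After the last reply, the transmitter chooses the message length $K$ as a function of $W$, $U$ and the replies.
4. At time $T$, the receiver computes a string $\hat W$ from $(U,Y^T)$. It *succeeds* if $\hat W=W^K$, length included.

The number of delivered bits is $G=K$ on success and $G=0$ otherwise. The *regret* and the *minimax regret* are
$$\mathcal R(t)=TC(t)-\mathbb E_tG,\qquad \mathcal R^*(T,q,B)=\inf_{\text{strategies}}\ \sup_{t\in\mathcal I}\mathcal R(t).$$
An oracle who knows $t$ delivers $TC(t)-O(\sqrt{T\log T})$ bits on average, and no strategy delivers more than $TC(t)+1$ (Lemma C.1). Using the best oracle as the benchmark would therefore change none of our bounds on $\mathcal R$.

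In [1], the oracle instead operates at the strategy's own error probability $\epsilon(t)$. We call the resulting quantity the *matched regret*:
$$\mathcal R^{=}(t)=(1-\epsilon(t))\log M^*(T,\epsilon(t),t)-\mathbb E_tG .$$

## III. Transmission Strategies and Analyses

### A. Estimate-then-Transmit

The strategy of [1] carries over directly. The first block consists of pilots, and the reply is the number of flipped pilots.

Long replies permit a second strategy, which we call Echo-then-Transmit. The first block consists of $B$ uncoded message bits, and the receiver returns what it received. The transmitter counts the flips itself, and the two blocks are decoded jointly.

**Theorem 3.1.** If $B\ge\log T$, Estimate-then-Transmit achieves regret $O(T^{2/3}\log^{1/3}T)$. If $T^{2/3}\le B=o(T)$, Echo-then-Transmit achieves regret $O(T\sqrt{(\log T)/B})$.

### B. The Cost of Answering a Query

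Call a finite-valued random variable $\Pi$ a *transcript* of $(X,Y)$ if
$$\mathbb P(\Pi=\pi\mid X=x,Y=y)=a_\pi(x)\,b_\pi(y)$$
for nonnegative functions $a_\pi,b_\pi$. Every finite conversation between a party holding $X$ and a party holding $Y$ has this form.

**Theorem 3.2.** Let $X$ have any distribution on $\{\pm1\}^n$, and let $Y$ be the BSC output for input $X$. Fix the functions $a_\pi,b_\pi$ of a transcript, and let $P^\Pi_\tau$ be its law at noise level $\tau$. For $0<\tau\le\tau'$,
$$D(P^\Pi_\tau\,\|\,P^\Pi_{\tau'})\le\frac{(\tau'-\tau)^2}{2\tau^2}\Big[H(Y)-H(X)+I(\Pi;Y|X)+I(\Pi;X|Y)\Big], \tag{2}$$
where the bracket is evaluated at level $\tau$.

If $X$ is a codeword, $H(Y)-H(X)$ may be linear in $n$. We therefore apply (2) with $X$ equal to the codeword *after* it has passed through the least noisy channel in $\mathcal I$. For a strategy with regret $R$, that word is within $R+1$ bits of full entropy.

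The transmitter's choice of rate can then resolve the noise level only to within about $1/\sqrt{R+B}$. This leads to the next theorem.

**Theorem 3.3.** If $\log T\le B=o(T)$, then
$$\mathcal R^*(T,1,B)=\Theta\left(\min\left\{T^{2/3}\log^{1/3}T,\ T\sqrt{\frac{\log T}{B}}\right\}\right).$$

In particular, an arbitrary reply of $T^{2/3}$ bits is worth no more, in order, than a count of flipped pilots. The lower bound also holds, without the logarithms, for the regret of [1].

**Theorem 3.4.** Fix $0<\epsilon_1\le\epsilon_2<\frac13$, and let $1\le B=o(T)$. Every one-query strategy with $\epsilon(t)\in[\epsilon_1,\epsilon_2]$ for all $t\in\mathcal I$ satisfies
$$\sup_{t\in\mathcal I}\mathcal R^{=}(t)=\Omega\big(\min\{T^{2/3},\,T/\sqrt B\}\big).$$

### C. Windowing

In a *windowing strategy*, as in [1], each block carries its own independent message. The length $K_i$ of this message is determined by $U$ and the history before block $i$. The message is decoded at the end of that block and credited separately, so the regret is $TC(t)-\sum_i\mathbb E_tG_i$. The usual batched bandit argument gives the following baseline.

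**Theorem 3.5.** For fixed $q\ge1$ and any $B$, every windowing strategy with predetermined block lengths has worst-case regret $\Omega(T^{2^q/(2^{q+1}-1)})$.

### D. Critical Probing

Suppose both ends hold an estimate $\hat t$ with $|\hat t-t|\le\omega$. For a block length $n=\Theta(T)$ and a large integer $k\le1/\omega$, set
$$t_c=\hat t-\frac3k,\qquad N=16k^3,\qquad p=\frac{e^{2t_c}}N,\qquad b=\left\lfloor\frac n{pN^2}\right\rfloor. \tag{3}$$
A *probing block* has three steps.

1. *Graph code.* Use $U$ to draw $b$ independent Erdős–Rényi graphs on $N$ vertices with edge probability $p$. Label each vertex $i$ with a fresh message bit $\sigma_i\in\{\pm1\}$. Each edge $ij$ contributes the symbol $\sigma_i\sigma_j$. Fill the remaining positions with fresh uncoded message bits.
2. *Mask.* Use $U$ to draw $2^\nu$ independent uniform words $V_m\in\{\pm1\}^n$. Select one with $\nu$ further message bits, multiply the word from step 1 by it coordinatewise, and send the result.
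3. *Reply.* The receiver identifies the mask and removes it. It estimates $t$ from products of received symbols around cycles of length between $k$ and $2k$, and returns the estimate.

The level $t_c$ solves $Npe^{-2t_c}=1$, which is the Kesten–Stigum threshold of the graph code. The true channel lies just on its noisy side. The receiver does not decode the labels until time $T$.

The graph code alone would waste rate, because its output is not uniform. The mask recovers most of this loss: we make $\nu$ nearly as large as the receiver can decode. What remains comes mainly from the uncertainty $\omega$.

Up to logarithms, the block measures $t$ to within $\sqrt{k/T}$ and loses $T\omega/k^2+\sqrt T$ bits. An ordinary window needs length $T/k$ for this accuracy, and its rate backoff costs $T\omega/k$ bits.

The *Critical Probing* strategy consists of one pilot block, $q-1$ probing blocks, and a final block after which everything is decoded jointly.

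**Theorem 3.6.** For fixed $q\ge2$ and $B\ge2\log T$, Critical Probing gives
$$\mathcal R^*(T,q,B)=O\big(T^{\gamma_q}\log^{3/2}T\big),\qquad \gamma_q=\frac{4^q+2}{2\cdot4^q+1}.$$

### E. Comparison of Strategies

The table lists regret exponents for replies of $2\log T$ bits.

| Queries | Windowing (lower bound) | Achieved here |
|---|---|---|
| 1 | $2/3$ | $2/3$ (optimal) |
| 2 | $4/7\approx0.571$ | $6/11\approx0.545$ |
| 3 | $8/15\approx0.533$ | $22/43\approx0.512$ |
| 4 | $16/31\approx0.516$ | $86/171\approx0.503$ |

The improvement is strict for every $q\ge2$, since it is equivalent to $(2^q-1)(2^q-2)>0$. The excess over $1/2$ decays as $4^{-q}$ rather than $2^{-q}$. The comparison is asymptotic: the constants are not optimized, and the decoders use exhaustive search.

## IV. Conclusions

When the receiver cannot see the errors, one short query cannot be used better, in order, than by counting flipped pilots. With a second query the bandit analogy fails, because a rough estimate lets the transmitter design a cheaper experiment.

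The main open question is whether $\gamma_q$ is optimal for $q\ge2$. Our converse also does not cover query times chosen by the receiver, or layered schemes that earn credit for part of a message.

## References

[1] H. Balasundaram and K. Jagannathan, "Learning to transmit over unknown erasure channels with empirical erasure rate feedback," arXiv:2507.08599, 2025.

[2] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2010.

[3] K. Eswaran, A. D. Sarwate, A. Sahai, and M. Gastpar, "Zero-rate feedback can achieve the empirical capacity," arXiv:0711.0237.

[4] Y. Lomnitz and M. Feder, "Communication over individual channels," arXiv:0901.1473.

[5] R. C. Yavas and V. Y. F. Tan, "Variable-length feedback codes over known and unknown channels with non-vanishing error probabilities," arXiv:2401.16726.

[6] B. Chen, Z. Zhou, Y. Zhao, and H. Yu, "Efficient error estimating coding: Feasibility and applications," *ACM SIGCOMM*, 2010.

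[7] Y. Gershon and Y. Cassuto, "In-memory BER estimation using syndromes of LDPC codes," *IEEE ISIT*, 2025.

[8] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," arXiv:1901.09100.

[9] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," arXiv:2102.05802.

[10] G. Conforti and L. Tamanini, "A formula for the time derivative of the entropic cost and applications," arXiv:1912.10555.

[11] A. Mielke, M. A. Peletier, and D. R. M. Renger, "On the relation between gradient flows and the large-deviation principle, with applications to Markov chains and diffusion," *Potential Anal.*, 2014.

[12] S. Shamai and S. Verdú, "The empirical distribution of good codes," *IEEE Trans. Inf. Theory*, 1997.

[13] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems," *Ann. Statist.*, 2016.

[14] Z. Gao, Y. Han, Z. Ren, and Z. Zhou, "Batched multi-armed bandits problem," *NeurIPS*, 2019.

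[15] A. Saade, F. Krzakala, M. Lelarge, and L. Zdeborová, "Spectral detection in the censored block model," *IEEE ISIT*, 2015.

[16] E. Mossel, J. Neeman, and A. Sly, "Reconstruction and estimation in the planted partition model," *Probab. Theory Related Fields*, 2015.

[17] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, 1972.

## Appendix A: Proof of Theorem 3.1

All our strategies end in the same way. Suppose the first $q$ blocks have total length $n\le T/2$ and input $x(W^{k_0})$. Here the map $x$ and the number $k_0\le TC(t_+)/2$ are determined by $U$ and the replies. Define the *overhead* of these blocks as
$$L=\log\Big(2^{n-k_0}\sum_{w\in\{0,1\}^{k_0}}P_t(x(w),Y^n)\Big). \tag{4}$$
If the blocks use disjoint message bits, the sum factorizes and their overheads add. A pilot block has overhead at most its length. A block of uncoded message bits has overhead zero.

**Lemma A.1.** Let $r,\omega\ge0$ satisfy $r+T\omega=o(T)$. Suppose that for every $t\in\mathcal I$, with probability $1-O(1/T)$, we have $L\le r$ and the transmitter's estimate $\hat t\in\mathcal I$ satisfies $|\hat t-t|\le\omega$. Then a suitable last block gives regret $O(r+T\omega+\sqrt{T\log T})$.

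*Proof.* For a large constant $A$, take
$$K=\big\lfloor TC(\hat t)-A(r+T\omega+\sqrt{T\log T})\big\rfloor\ge k_0 .$$
Announce $K$ in a header by repeating each of its bits $O(\log T)$ times. This takes $n'=O(\log^2T)$ channel uses and fails with probability $O(1/T)$.

In the remaining uses send $z(W^K)$, where the words $z(w)$ are uniform and independent of each other and of the past. The receiver discards the header and outputs the $w\in\{0,1\}^K$ whose word $(x(w^{k_0}),z(w))$ is closest to what it received. For every $t$, this rule maximizes the metric $P_t$.

Let $\imath'$ be the information density without the header. The true message has metric $2^{\imath'-(T-n')}$. Condition on everything except the words $z(w)$ with $w\ne W^K$. Each such $w$ has expected metric $P_t(x(w^{k_0}),Y^n)\,2^{-(T-n-n')}$. Markov's inequality and a union bound show that the conditional error probability is at most $2^{K+L-\imath'}$.

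By Hoeffding's inequality, $\imath'\ge TC(t)-O(\sqrt{T\log T})$ with probability $1-1/T$. For large $A$, we thus have $K+L-\imath'\le-\log T$ with probability $1-O(1/T)$. Hence, with probability $1-O(1/T)$, decoding succeeds and $K\ge TC(t)-O(r+T\omega+\sqrt{T\log T})$. ∎

By Hoeffding's inequality, counting the flips among $T_1$ symbols gives $\omega=O(\sqrt{(\log T)/T_1})$. For Estimate-then-Transmit, apply the lemma with $r=T_1=\lceil T^{2/3}\log^{1/3}T\rceil$ and $k_0=0$. For Echo-then-Transmit, apply it with $r=0$ and $k_0=T_1=B$. ∎

## Appendix B: Proof of Theorem 3.2

We use natural logarithms here, since (2) does not depend on the base.

**Lemma B.1.** Let $\alpha,\beta\ge0$ be nonzero functions on $\{\pm1\}^n$, and put $\varphi(s)=\sum_{x,y}\alpha(x)P_s(x,y)\beta(y)$. Let $(X,Y)$ have law $\alpha(x)P_\tau(x,y)\beta(y)/\varphi(\tau)$, and put
$$\mathcal E=\mathbb E\ln\frac{\beta(Y)}{P_\tau\beta(X)}+\mathbb E\ln\frac{\alpha(X)}{P_\tau\alpha(Y)} .$$
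Then, for $\kappa\ge1$,
$$\ln\frac{\varphi(\kappa\tau)}{\varphi(\tau)}\ge(\kappa-1)\frac{\tau\varphi'(\tau)}{\varphi(\tau)}-\frac{(\kappa-1)^2}2\,\mathcal E . \tag{5}$$

*Proof.* By continuity and scaling, assume $\alpha,\beta>0$ and $\varphi(\tau)=1$. The generator of $P_s$ is $\mathcal Lf(x)=\frac12\sum_{y\sim x}(f(y)-f(x))$, where $\sim$ denotes adjacency in the cube. For $0\le s\le\tau$ and $\kappa>0$, define
$$\alpha_s=P_s\alpha,\quad \beta_s=P_{\tau-s}\beta,\quad m_s=\alpha_s\beta_s,\quad h_s=P_{\kappa(\tau-s)}\beta .$$
Then $m_0$ and $m_\tau$ are the laws of $X$ and $Y$. Moreover,
$$\partial_sm_s=\beta_s\mathcal L\alpha_s-\alpha_s\mathcal L\beta_s,\qquad \partial_sh_s=-\kappa\mathcal Lh_s .$$

*Step 1: a lower bound on $\ln\varphi(\kappa\tau)$.* Orient each edge $(x,y)$ of the cube arbitrarily. Define $g>0$, $\lambda$, $d$ and $\xi$, all depending on $s$ and the edge, by
$$m_s(x)=ge^{-\lambda},\quad m_s(y)=ge^{\lambda},\quad \alpha_s(x)\beta_s(y)=ge^{d},\quad \frac{h_s(y)}{h_s(x)}=e^\xi .$$
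It follows that $\alpha_s(y)\beta_s(x)=ge^{-d}$. Only $\xi$ depends on $\kappa$. Collecting terms by edges gives
$$\frac{\partial}{\partial s}\sum_xm_s\ln h_s=\sum_{\text{edges}}g\,\big[\xi\sinh d-\kappa\cosh(\xi-\lambda)+\kappa\cosh\lambda\big]. \tag{6}$$
Let $\psi(\kappa)$ be the maximum of the bracket over $\xi\in\mathbb R$. It is attained where $\kappa\sinh(\xi-\lambda)=\sinh d$. Put
$$\Phi(\kappa)=\int_0^\tau\sum_{\text{edges}}g\,\psi(\kappa)\,ds .$$
Integrating (6) yields
$$\sum m_\tau\ln\beta-\sum m_0\ln h_0\le\Phi(\kappa). \tag{7}$$
At $\kappa=1$ we have $h_s=\beta_s$ and $\xi=\lambda+d$, which is the maximizer. So (7) is an equality at $\kappa=1$. By Jensen's inequality,
$$\ln\varphi(\kappa\tau)=\ln\sum m_0\frac{h_0}{\beta_0}\ge\sum m_0\ln\frac{h_0}{\beta_0}\ge\Phi(1)-\Phi(\kappa). \tag{8}$$
Both ends of (8) are smooth in $\kappa>0$ and vanish at $\kappa=1$. Their derivatives therefore agree there, so $-\Phi'(1)=\tau\varphi'(\tau)$.

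*Step 2: the curvature of $\Phi$.* We have $\psi'(\kappa)=\cosh\lambda-\sqrt{1+\kappa^{-2}\sinh^2d}$. For $\kappa\ge1$, this gives
$$\psi''(\kappa)=\frac{\sinh^2d}{\kappa^2\sqrt{\kappa^2+\sinh^2d}}\le\frac{\sinh^2d}{\cosh d}\le2(\cosh d-1). \tag{9}$$
The equality case of (7) reads
$$\mathbb E\ln\frac{\beta(Y)}{P_\tau\beta(X)}=\int_0^\tau\sum g\,\big[(d+\lambda)\sinh d-\cosh d+\cosh\lambda\big]\,ds .$$
Exchanging $\alpha$ with $\beta$, and $s$ with $\tau-s$, preserves $g$ and $\lambda$ and changes the sign of $d$. Adding the resulting identity to the one above gives
$$\mathcal E=2\int_0^\tau\sum g\,\big[d\sinh d-\cosh d+\cosh\lambda\big]\,ds\ge2\int_0^\tau\sum g\,(\cosh d-1)\,ds .$$
Here we used $\cosh\lambda\ge1$ and $d\sinh d\ge2(\cosh d-1)$.

By (9), $\Phi''(\kappa)\le\mathcal E$ for $\kappa\ge1$. Taylor's theorem applied in (8) proves (5). ∎

To prove the theorem, put $\kappa=\tau'/\tau$. For each $\pi$ of positive probability, apply the lemma with $\alpha=P_Xa_\pi$ and $\beta=b_\pi$. Then $\varphi_\pi(s)=P^\Pi_s(\pi)$, and the law in the lemma is that of $(X,Y)$ given $\Pi=\pi$. On its support,
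$$\frac{\beta(y)}{P_\tau\beta(x)}=\frac{\mathbb P(\pi|x,y)}{\mathbb P(\pi|x)},\qquad \frac{\alpha(x)}{P_\tau\alpha(y)}=\frac{P_X(x)}{P_Y(y)}\cdot\frac{\mathbb P(\pi|x,y)}{\mathbb P(\pi|y)} .$$
Thus $\sum_\pi\varphi_\pi(\tau)\mathcal E_\pi$ is the bracket in (2). Multiply (5) by $-\varphi_\pi(\tau)$ and sum over $\pi$. The linear terms cancel because $\sum_\pi\varphi'_\pi=0$, and (2) follows. ∎

## Appendix C: Proof of Theorem 3.3

The upper bound is Theorem 3.1. For the lower bound we begin with a standard change of measure.

**Lemma C.1.** Fix a strategy, a level $t$ and $0\le n\le T$. Let $v=2^nP_{Y^n|U}(Y^n|U)$. Then
$$\mathbb E_t\big[2^{G-\imath}\,v\big]\le2. \tag{10}$$
Consequently,
$$0\le n-H(Y^n|U)\le\mathcal R(t)+1, \tag{11}$$
$$\mathbb E_t(G-TC(t))^+=O(\sqrt T),\qquad \mathbb E_t|G-TC(t)|\le\mathcal R(t)+O(\sqrt T). \tag{12}$$

*Proof.* Given $(W,U)$, the realized output has probability $2^{\imath-T}$. The left side of (10) therefore equals $\mathbb E\,2^G$ in an experiment where the output is drawn from $P_{Y^n|U}\times\text{uniform}$, independently of $W$.

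In that experiment, fix $U$ and the output, and hence $\hat W$. We have $G\in\{0,|\hat W|\}$, and $G>0$ requires $W$ to begin with $\hat W$. This has probability $2^{-|\hat W|}$, so $\mathbb E\,2^G\le2$.

Jensen's inequality in (10) gives (11). The case $n=0$ gives $\mathbb E(G-\imath)^+\le\mathbb E\,2^{G-\imath}\le2$. Together with $\mathbb E|\imath-TC(t)|=O(\sqrt T)$, this gives (12). ∎

Fix a one-query strategy, and put $n=T_1$. Let $R=\max\{0,\sup_s\mathcal R(s)\}$ and $R'=R+\sqrt{T\log T}$. We may assume $R\le T^{3/4}$, since otherwise the bound holds.

Let $t$ be the midpoint of $\mathcal I$. For a large constant $A$, define $t'>t$ and $\theta$ by
$$TC(t)-AR'=\theta=TC(t')+AR' . \tag{13}$$
Then $t'-t=O(R'/T)$, so $t'\in\mathcal I$. Let $\Pi=(F_1,\mathbf 1\{K\ge\theta\})$.

*Step 1: the message length separates $t$ from $t'$.* Since $G\le K$, Markov's inequality and (12) give $\mathbb P_t(K\ge\theta)\ge\frac12$ for large $A$. At level $t'$,
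$$\mathbb P_{t'}(K\ge\theta)\le\mathbb P_{t'}(G=0)+\mathbb P_{t'}(G\ge\imath+\log T)+\mathbb P_{t'}(\imath\ge\theta-\log T).$$
The first term is $O(T^{-1/4})$ by (12). The second is at most $2/T$ by (10) with $n=0$. The third is at most $1/T$ for large $A$, by Hoeffding's inequality. Data processing now gives
$$D(P_t^\Pi\|P_{t'}^\Pi)\ge\tfrac18\log T-O(1). \tag{14}$$

*Step 2: an upper bound on this divergence.* At level $s\in\{t,t'\}$, generate the first block's output in two stages. Pass its input through $P_{t_-}$ to obtain $\tilde Y$, and pass $\tilde Y$ through $P_{s-t_-}$ to obtain $Y^n$. The law of $(W,U,\tilde Y)$ does not depend on $s$.

Given $(U,\tilde Y)$, the stream $W$ is independent of $Y^n$. Therefore
$$\mathbb P\big(\Pi=(f,e)\mid U,\tilde Y=x,Y^n=y\big)=\mathbb P\big(\mathbf 1\{K(W,U,f)\ge\theta\}=e\mid U,\tilde Y=x\big)\cdot\mathbf 1\{F_1(U,y)=f\}.$$
So for each value of $U$, $\Pi$ is a transcript of $(\tilde Y,Y^n)$, with entropy at most $B+1$.

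Apply Theorem 3.2 with $\tau=t-t_-$ and $\tau'=t'-t_-$. Average over $U$, using the convexity of divergence and $H(Y^n|U)\le n$:
$$D(P_t^\Pi\|P_{t'}^\Pi)\le\frac{(t'-t)^2}{2(t-t_-)^2}\big[n-H(\tilde Y|U)+2B+2\big]. \tag{15}$$
The word $\tilde Y$ is the first block's output at level $t_-$. By (11) at that level, $n-H(\tilde Y|U)\le R+1$.

Combining (14) and (15) gives $R'^2(R'+B)=\Omega(T^2\log T)$. Hence
$$R'=\Omega\big(\min\{T^{2/3}\log^{1/3}T,\ T\sqrt{(\log T)/B}\}\big).$$
Since $B=o(T)$, this minimum is of larger order than $\sqrt{T\log T}$. The same bound therefore holds for $R$. ∎

## Appendix D: Proof of Theorem 3.4

Put $R=\max\{0,\sup_s\mathcal R^{=}(s)\}$ and $R'=R+\sqrt T$. Again assume $R\le T^{3/4}$. By (1) and the first part of (12), for every $s\in\mathcal I$,
$$\mathbb E_s\big[|K-TC(s)|\,\mathbf 1\{\text{success}\}\big]=O(R').$$
Let $\zeta=(1-3\epsilon_2)/8$. For a large constant $A$, Markov's inequality gives
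$$\mathbb P_s\big(\text{success and }|K-TC(s)|<AR'\big)\ge1-\epsilon_2-\zeta . \tag{16}$$
Define $t,t',\theta,\Pi$ and $\tilde Y$ as in Appendix C, with this $R'$. Then
$$\mathbb P_t(K\ge\theta)-\mathbb P_{t'}(K\ge\theta)\ge1-2\epsilon_2-2\zeta . \tag{17}$$

At level $t_-$, each of the bounds $\log v\le\imath-G+\log(2/\zeta)$ and $\imath\le TC(t_-)+O(\sqrt T)$ holds with probability at least $1-\zeta$. The first follows from (10) and the second from Chebyshev's inequality. Together with (16), they show that for some constant $A'$ the event
$$\mathcal A=\big\{\log\big(2^nP_{\tilde Y|U}(\tilde Y|U)\big)\le A'R'\big\}$$
has probability at least $1-\epsilon_2-3\zeta\ge\frac12$.

This event depends only on $(U,\tilde Y)$, so (15) remains valid after conditioning on it. The conditional entropy deficit satisfies
$$n-H(\tilde Y|U,\mathcal A)\le A'R'+\mathbb E\Big[\log\frac1{\mathbb P(\mathcal A|U)}\,\Big|\,\mathcal A\Big]\le A'R'+2,$$
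because $x\log(1/x)\le1$ on $[0,1]$.

Conditioned on $\mathcal A$, the difference in (17) is at least $1-3\epsilon_2-5\zeta=3\zeta$. Pinsker's inequality and (15) give $R'^2(R'+B)=\Omega(T^2)$. Since $B=o(T)$, the claimed bound follows for $R$. ∎

## Appendix E: Proof of Theorem 3.5

Let $R$ be the positive part of the worst-case regret. Lemma C.1 applies to each block, with the preceding history as shared randomness. Each block therefore has regret at least $-1$, and hence at most $R+q$. By (12), for some $R'=R+O(\sqrt T)$ with $R'\ge1$,
$$\mathbb E_s|G_i-T_iC(s)|\le R'\qquad\text{for all } s\in\mathcal I .$$

Take $t<t'$ in $\mathcal I$ with $t'-t=c/\sqrt{1+n_{i-1}}$, where $n_0=0$ and $c$ is a small constant. The history before block $i$ depends on the level only through $n_{i-1}$ noise bits. By Pinsker's inequality, its laws at $t$ and $t'$ are within $\frac14$ in total variation.

Put $\Gamma=T_i(C(t)-C(t'))/2$, so that $\Gamma\le T_iC(t')$ for small $c$. Suppose $\Gamma>4R'$. At each $s\in\{t,t'\}$, we then have $|G_i-T_iC(s)|<\Gamma$ with probability above $\frac34$. On this event $G_i\neq0$, so $K_i=G_i$. The two resulting ranges for $K_i$ are disjoint, which contradicts the total variation bound.

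Hence $T_i=O(R'\sqrt{1+n_{i-1}})$. By induction, $n_i=O(R'^{\,2-2^{1-i}})$. Taking $i=q+1$ gives $R'=\Omega(T^{2^q/(2^{q+1}-1)})$. The exponent exceeds $\frac12$, so the same bound holds for $R$. ∎

## Appendix F: Proof of Theorem 3.6

We first analyze a single unmasked graph with uniform labels and the parameters (3). Given its edge set $E$, the output at level $s$ has density
$$u_s(y)=\mathbb E_\sigma\prod_{ij\in E}\big(1+e^{-s}y_{ij}\sigma_i\sigma_j\big)$$
with respect to the uniform law. Put $\Lambda(s)=\mathbb E_s\log u_s(Y)$, where the expectation includes the graph.

For a pair $e$ of vertices, let $A_e=Y_e$ if $e\in E$, and $A_e=0$ otherwise. Define
$$S=\sum_{\mathcal C:\ k<|\mathcal C|\le2k}e^{-|\mathcal C|t_c}\prod_{e\in\mathcal C}A_e,\qquad \mu(s)=\mathbb E_sS .$$
The sum runs over simple cycles of the complete graph on the $N$ vertices.

**Lemma F.1.** For large $k$:

(a) If $s\ge t_c+1/k$, then $\mathbb E_su_s(Y)\le\sqrt k$ and $0\le\Lambda(s)\le\frac12\log k$.

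(b) If $s\ge t_c+2/k$, then $0\le-\Lambda'(s)\le\frac k2\log k$.

(c) If $t_c\le s\le t_c+4/k$, then $-\mu'(s)\ge e^{-8}k/4$ and $\operatorname{Var}_sS\le3$.

*Proof.* (a) The quantity $\mathbb E_su_s(Y)$ is the second moment of $u_s$ under uniform outputs. Expand the square using two independent labelings, and let $\chi$ be their coordinatewise product. Averaging over the graph and the outputs gives
$$\mathbb E_su_s(Y)=\mathbb E_\chi\prod_{i<j}(1+pe^{-2s}\chi_i\chi_j)\le\mathbb E_\chi\exp\Big(\tfrac12pe^{-2s}\big(\textstyle\sum_i\chi_i\big)^2\Big)\le(1-Npe^{-2s})^{-1/2}.$$
The last step uses $e^{x^2/2}=\mathbb Ee^{xZ}$ for a standard normal $Z$, and $\cosh x\le e^{x^2/2}$. Now $1-Npe^{-2s}\ge1-e^{-2/k}\ge1/k$. Jensen's inequality bounds $\Lambda$ from above, and $\Lambda\ge0$ because it is an average of divergences.

(b) For a fixed graph, $\partial_su_s=\mathcal Lu_s$. The derivative of the divergence from the uniform law is therefore a negative constant times
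$$\sum_{x\sim y}\big(u_s(x)-u_s(y)\big)\big(\ln u_s(x)-\ln u_s(y)\big).$$
This functional of $u_s$ is nonnegative, convex, and invariant under translations of the cube. For $s'>s$, the density $u_{s'}$ is an average of translates of $u_s$, so the functional is nonincreasing in $s$. Thus $\Lambda$ is nonincreasing and convex. It follows that $-\Lambda'(s)\le k\Lambda(s-1/k)$, and (a) applies.

(c) The labels cancel around every cycle, so we may take them all to be $1$. The $A_e$ are then independent, with mean $pe^{-s}$ and variance at most $p$. Write $(N)_l=N(N-1)\cdots(N-l+1)$. There are $(N)_l/(2l)$ cycles of length $l$, so
$$\mu(s)=\sum_{l=k+1}^{2k}\frac{(N)_l}{N^l}\cdot\frac{e^{-l(s-t_c)}}{2l}.$$
Since $(N)_l/N^l\ge\frac12$ and $l(s-t_c)\le8$, the bound on $-\mu'$ follows.

For the variance, expand $S$ in the orthogonal products $\prod_{e\in H}(A_e-pe^{-s})$, indexed by edge sets $H$. Using $pe^{-2t_c}=1/N$ and $pe^{-s-t_c}\le1/N$, we obtain
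$$\operatorname{Var}_sS\le\sum_{H\ne\emptyset}N^{-|H|}\Big(\sum_{\mathcal C\supseteq H}N^{-(|\mathcal C|-|H|)}\Big)^2. \tag{18}$$
Sets $H$ that are themselves cycles contribute at most $\sum_{l=k+1}^{2k}1/(2l)\le\frac12$.

Every other contributing $H$ consists of $j\ge1$ vertex-disjoint paths, each with between $1$ and $2k$ edges. There are at most $N^{a+1}$ directed paths with $a$ edges. Dividing out orders and orientations, we find that for fixed $j$,
$$\sum_HN^{-|H|}\le\frac{(2kN)^j}{2^j\,j!}=\frac{(kN)^j}{j!}.$$

To complete such an $H$ to a cycle, first arrange and orient its paths cyclically, in at most $2^{j-1}(j-1)!$ ways. Next choose the positive lengths of the $j$ connecting paths. Their total is at most $2k$, so there are at most $\binom{2k}j\le(2k)^j/j!$ choices. A connecting path of length $l$ has weight $N^{-l}$ and at most $N^{l-1}$ choices of interior vertices.

The inner sum in (18) is therefore at most $(4k/N)^j$. Consequently
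$$\operatorname{Var}_sS\le\frac12+\sum_{j\ge1}\frac{(16k^3/N)^j}{j!}=\frac12+e-1<3 .\qquad∎$$

We now analyze a whole probing block. Put
$$\Delta=\sqrt T\log^2T,\qquad \nu=\max\{0,\lfloor b\Lambda(\hat t+\omega)-2\Delta\rfloor\}.$$
Fix a grid $\mathcal G\subset\mathcal I$ of $O(T)$ points that comes within $1/T$ of every point of $\mathcal I$.

**Lemma F.2.** Let $n=\Theta(T)$, let $k\to\infty$ with $k=O(T^{1/8})$, and let $\omega\le1/k$. A probing block uses at most $3n$ message bits. If $|\hat t-t|\le\omega$, then with probability $1-O(1/T)$ both of the following hold.

- The overhead of the block is $O(T\omega k^{-2}\log T+\Delta)$.
- The receiver obtains a point of $\mathcal G$ within $O(\sqrt{k(\log T)/T})$ of $t$.

*Proof.* We have $b=\Theta(T/k^3)$, and $\nu\le bN\le n$ by Lemma F.1(a). So the mask, the labels and the filler each use at most $n$ message bits.

The total number of edges is binomial with mean at most $n/2$. It exceeds $n$ with probability $e^{-\Omega(T)}$. In that case send pilots instead, and count the event as a failure. Note also that $[\hat t-\omega,\hat t+\omega]\subset[t_c+2/k,\,t_c+4/k]$.

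*Step 1: concentration.* Let $\bar u_s$ be the product of the densities $u_s$ over the $b$ graphs. The filler positions contribute a factor of $1$.

For the true mask $m^*$, the variable $\log\bar u_t(YV_{m^*})$ is a sum of $b$ i.i.d. terms $\ell$ of mean $\Lambda(t)$. They satisfy $\mathbb E\,2^{-\ell}=1$ and, by Lemma F.1(a), $\mathbb E\,2^\ell\le\sqrt k$. Their subexponential norm is thus $O(\log T)$. By Bernstein's inequality,
$$|\log\bar u_t(YV_{m^*})-b\Lambda(t)|\le\Delta \tag{19}$$
except with probability $e^{-\Omega(\log^2T)}$.

For $m\ne m^*$, the word $YV_m$ is uniform and independent of the graphs. Hence, for every $s$,
$$\mathbb E\,\bar u_s(YV_m)=1. \tag{20}$$

*Step 2: overhead.* By (4), the overhead is $\log\big(2^{-\nu}\sum_m\bar u_t(YV_m)\big)$. By (19), (20) and Markov's inequality, with probability $1-O(1/T)$ this is at most $\log(2^{b\Lambda(t)+\Delta-\nu}+T)$. Lemma F.1(b) gives
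$$b\Lambda(t)-\nu\le b\big(\Lambda(\hat t-\omega)-\Lambda(\hat t+\omega)\big)+2\Delta+1\le b\,\omega k\log k+2\Delta+1 .$$
This proves the bound on the overhead.

*Step 3: finding the mask.* Assume $\nu>0$, since otherwise there is only one mask. The receiver selects the $m$ with the largest score $\max_{s\in\mathcal G}\bar u_s(YV_m)$.

Moving $s$ by $1/T$ changes each factor $1\pm e^{-s}$ by a ratio $1+O(1/T)$. It therefore changes $\bar u_s$ by a bounded ratio. By (19) and $\Lambda(t)\ge\Lambda(\hat t+\omega)$, the true mask scores at least $2^{\nu+\Delta-O(1)}$.

By (20), the scores of all other masks have expected sum $O(2^\nu T)$. A wrong mask reaches this value with probability $O(T2^{-\Delta})$.

*Step 4: estimation.* Removing the true mask yields $b$ i.i.d. copies of $S$, each of variance at most $3$. Split them into $\Theta(\log T)$ groups, and let $\hat\mu$ be the median of the group means. By the Chebyshev and Hoeffding inequalities, $|\hat\mu-\mu(t)|=O(\sqrt{(\log T)/b})$ with probability $1-1/T$.

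Choose $s\in[\hat t-\omega,\hat t+\omega]$ to minimize $|\mu(s)-\hat\mu|$. By Lemma F.1(c),
$$|s-t|=O\Big(\frac1k\sqrt{\frac{\log T}b}\Big)=O\Big(\sqrt{\frac{k\log T}T}\Big).$$
Rounding to the nearest point of $\mathcal G$ preserves this bound. ∎

It remains to choose the parameters. Write $\gamma=\gamma_q$, and define
$$a_1=\frac\gamma2,\qquad c_j=\frac{1-\gamma-a_j}2,\qquad a_{j+1}=\frac{1-c_j}2=\frac{1+\gamma+a_j}4 .$$
The solution is the increasing sequence
$$a_j=\frac{1+\gamma}3-4^{1-j}\,\frac{2-\gamma}6 .$$
The definition of $\gamma_q$ is equivalent to $(2\gamma-1)4^q=2-\gamma$, and hence to $a_q=1-\gamma$. Since $\gamma>\frac12$, for $1\le j<q$ we have $0<c_j<\frac18$ and $a_j>\frac14$.

The first block consists of $\lceil T^\gamma\rceil$ pilots. Its overhead is $O(T^\gamma)$. With probability $1-1/T$, its reply gives both ends an estimate of accuracy $\omega_1=O(T^{-a_1}\sqrt{\log T})$.

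For $j=1,\dots,q-1$, block $j+1$ is a probing block with
$$n=\Big\lfloor\frac{TC(t_+)}{6q}\Big\rfloor,\qquad k=\lceil T^{c_j}\rceil,\qquad \omega=\omega_j .$$
Here $\omega_j\le1/k$, because $c_j<a_j$. Each block uses fresh message bits, randomness and noise, so Lemma F.2 applies conditionally on the past. The overhead is
$$O\big(T^{1-a_j-2c_j}\log^{3/2}T+\Delta\big)=O\big(T^\gamma\log^{3/2}T\big).$$
The new accuracy is $\omega_{j+1}=O(T^{-a_{j+1}}\sqrt{\log T})$. The reply is a point of $\mathcal G$, so it fits in $2\log T$ bits.

The first $q$ blocks take at most $T/2$ channel uses and at most $TC(t_+)/2$ message bits. With probability $1-O(1/T)$, their total overhead is $O(T^\gamma\log^{3/2}T)$ and the final estimate is within $\omega_q$ of $t$. Since $T\omega_q=O(T^\gamma\sqrt{\log T})$, Lemma A.1 completes the proof. ∎
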